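\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\KK{\mathcal{K}}
\def\OO{\mathcal{O}}
\def\RR{\mathcal{R}}
\def\eps{\varepsilon}
\def\qed{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The curse of dimensionality persists\\
for Lyapunov functions with one nonlinear layer\\
under a small-gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a small-gain condition, a small neural network with one nonlinear layer can approximate a Lyapunov function. We show that it cannot, in general, be one. For a cubic cascade in $\R^n$ with subsystems of dimension at most two, the least number of neurons is of exact order $2^n$, even if each neuron may have its own activation function. Two nonlinear layers need only $6n$ neurons. For exponentially stable loops of two $d$-dimensional subsystems, we also show that well-conditioned Lyapunov functions can require a number of $k$-input subnetworks that is exponential in $d-k$.
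\end{abstract}

\section{Introduction}

Neural networks are now a common way of representing Lyapunov functions when the state dimension is too large for grids or sums of squares. A theoretical reason for this choice was given by \citet{Gru20,Gru21}. If a system of dimension $n$ splits into subsystems of dimension at most $d_{\max}$ that satisfy a small-gain condition, then $\OO(n^{d_{\max}+1}\eps^{-d_{\max}})$ neurons approximate one of its Lyapunov functions with error $\eps$. Compositional structure is also exploited by \citet{KG20} and \citet{LMFZ24}.

The networks in Gr\"une's result have only one nonlinear layer, since their lower layer performs a linear change of coordinates. The Lyapunov function delivered by small-gain theory, on the other hand, is a sum of nonlinearly rescaled Lyapunov functions $V_i$ of the subsystems. Even for quadratic $V_i$, this formula has two nonlinear layers. We ask whether the second one can be dispensed with when the network is required to be a Lyapunov function itself.

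The known lower bounds do not decide this. Those for polynomial Lyapunov functions, such as \citet{AP13} and \citet{ZZG26}, do not cover general activation functions. Systems without analytic Lyapunov functions, see \citet{BR05} and \citet{AE18}, exclude analytic networks of all depths alike. Separations between one and two hidden layers go back to \citet{ES16} and are now available on compact sets and for unrestricted weights, see \citet{Saf26} and \citet{ZR26}. However, they concern the approximation of a prescribed function, whereas a network may use any solution of the Lyapunov inequality.

We answer the question in the negative, in two ways. Theorem \ref{thm:A} treats a cascade of pitchfork normal forms that drives a Hopf normal form. Here $d_{\max}=2$, and yet the least number of neurons in one nonlinear layer lies between $2^{n-3}$ and $2^{n-1}+n$. The lower bound needs no assumption on the weights or on the rate of decrease, and it holds for all continuous activation functions. Thus the polynomial dependence on $n$ does not carry over from approximations to Lyapunov functions. Theorem \ref{thm:B} shows that the exponential dependence on $d_{\max}$ cannot be avoided by choosing another well-conditioned Lyapunov function. In both theorems $V_i$ is the squared norm, and a second nonlinear layer reduces the size to a polynomial. We know of no earlier exponential separation between one and two hidden layers for Lyapunov functions.

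Several ideas are borrowed. Chains of squares are the standard source of exponentially large {\L}ojasiewicz exponents, see \citet{Kol99}. That a weakly damped center forces the leading term of an analytic Lyapunov function to be a first integral is used by \citet{BR05}. Counting the sign changes enforced by opposite motions is the method of \citet{ZZG26}. The main new ingredient is a growth estimate that needs no Taylor expansion. It says that a nonnegative sum of $N$ arbitrary ridge functions which decreases along a weakly damped rotation cannot grow much faster than a polynomial of degree $2N-2$.

\section{Problem Formulation}

Throughout, $\|\cdot\|$ is the Euclidean norm and
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
is a system on $\R^n$ with locally Lipschitz $f$ and $f(0)=0$. Let $K$ be a neighborhood of the origin. A function $W$ that is $C^1$ near $K$ is a \emph{Lyapunov function on $K$} if $W(0)=0$ and
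\[
W(x)>0,\qquad DW(x)f(x)<0\qquad\text{for all }x\in K\setminus\{0\}.
\]
It is \emph{global} if $K=\R^n$ and $W$ is radially unbounded. We want to determine the least size of a network of a given type whose output is a Lyapunov function. Which Lyapunov function it represents is left open.

\section{Small-gain conditions and rescaled sums}

Split the state as $x=(z_1,\ldots,z_s)$ with $z_i\in\R^{d_i}$, split $f=(f_1,\ldots,f_s)$ accordingly, and put $d_{\max}=\max_i d_i$. Suppose that positive definite, radially unbounded $C^1$ functions $V_i$ satisfy
\begin{equation}\label{eq:iss}
DV_i(z_i)f_i(x)\le-\alpha_i(V_i(z_i))+\sum_{j\ne i}\gamma_{ij}(V_j(z_j))
\end{equation}
with $\alpha_i\in\KK_\infty$ and $\gamma_{ij}\in\KK_\infty\cup\{0\}$. Here $\KK_\infty$ is the set of increasing homeomorphisms of $[0,\infty)$. For continuous weights $\lambda_i:[0,\infty)\to[0,\infty)$ define
\begin{equation}\label{eq:V}
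V(x)=\sum_{i=1}^s\int_0^{V_i(z_i)}\lambda_i(t)\,dt,\qquad
\Sigma(v)=\sum_{i=1}^s\lambda_i(v_i)\Big(\sum_{j\ne i}\gamma_{ij}(v_j)-\alpha_i(v_i)\Big).
\end{equation}
The chain rule gives
\begin{equation}\label{eq:dV}
DV(x)f(x)\le\Sigma\big(V_1(z_1),\ldots,V_s(z_s)\big).
\end{equation}

\begin{definition}\label{def:sg}
System \eqref{eq:sys} satisfies the small-gain condition if \eqref{eq:iss} holds and there are bounded, positive definite weights $\lambda_i$ with $\int_0^\infty\lambda_i=\infty$ such that $\Sigma(v)<0$ for all $v\in[0,\infty)^s\setminus\{0\}$.
\end{definition}

This is the condition of \citet{DIW11} used by \citet{Gru20}.\footnote{In the notation of the latter paper, $\lambda_i=\eta_i\circ\alpha_i$ and $r=A(v)$, and the condition reads $\eta(r)^T\Gamma\circ A^{-1}(r)<\eta(r)^Tr$. The inverse is omitted there, apparently by a misprint.} By \eqref{eq:dV}, it makes $V$ a global Lyapunov function.

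\section{Neural networks and ridge functions}

Let $\RR^k_N$ denote the set of functions
\[
W(x)=\sum_{i=1}^N g_i(A_ix),\qquad A_i\in\R^{k\times n},\quad g_i:\R^k\to\R\text{ continuous}.
\]
For $k=1$ the summands are called ridge functions and are written $g_i(w_i\cdot x)$. The output of a network with one nonlinear layer of $N$ neurons lies in $\RR^1_N$, no matter how many linear layers are added. This applies to both architectures of \citet{Gru20}. The one for unknown subsystems consists of $n$ sublayers, each fed with $d_{\max}$ affine functions of $x$. Its output therefore also lies in $\RR_n^{d_{\max}}$, and it remains there if the sublayers are replaced by networks of any depth.

We need two properties of these classes. The first is classical, see \citet{DS84}. If $W\in\RR^1_N$ and $h_i\cdot w_i=0$ for $i=1,\ldots,N$, then
\begin{equation}\label{eq:diff}
\sum_{S\subseteq\{1,\ldots,N\}}(-1)^{|S|}\,W(x+h_S)=0,\qquad h_S:=\sum_{i\in S}h_i,
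\end{equation}
because the difference operator with step $h_i$ annihilates the $i$-th summand.

The second concerns the average $\bar U$ of a function $U$ over the spheres centered at the origin. That ridge functions approximate radial functions essentially no better than polynomials do is known from \citet{Osk97} and \citet{KLM08}. The exponent $d-k$ occurs for Sobolev classes in \citet{GSSV24}. We need a version with explicit dependence on the dimension. Like \citet{ES16}, we use that the Fourier transform of a radial function is spread evenly over all directions.

\begin{lemma}\label{lem:rad}
Let $B\subset\R^d$ be a ball centered at $0$, let $1\le k<d$, and let $U\in\RR^k_N$ be a function on $\R^d$. For every integer $\ell\ge1$ there is a polynomial $P$ of degree less than $\ell$ with
\[
\int_B\big(\bar U(z)-P(\|z\|^2)\big)^2dz\le N\,(1+\ell/d)^{-(d-k)}\int_BU(z)^2dz .
\]
\end{lemma}

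\noindent{\bf Proof:} Put $\delta=N(1+\ell/d)^{-(d-k)}$. Let $\mathcal H$ be the space of real homogeneous polynomials of degree $\ell$, with the inner product given by the uniform probability measure on the unit sphere. Let $\mathcal H_0$ consist of those that vanish on the row spaces of all $A_i$. Then
\[
\frac{\operatorname{codim}\mathcal H_0}{\dim\mathcal H}\le
N\binom{\ell+k-1}{k-1}\binom{\ell+d-1}{d-1}^{-1}
=N\prod_{j=k}^{d-1}\frac{j}{\ell+j}\le\delta .
\]
Let $Q$ be the sum of the squares of an orthonormal basis of $\mathcal H_0$, divided by $\dim\mathcal H$. For a basis of all of $\mathcal H$, this expression is rotation invariant and equals $1$ on the sphere. Hence on the sphere $0\le Q\le1$, and the mean of $(1-Q)^2\le 1-Q$ is at most $\delta$. Since $Q\circ A_i^T=0$ for all $i$, we have $Q(\partial)U=0$ in the sense of distributions.

Let $\varphi$ be a radial test function supported in the interior of $B$. Its Fourier transform is radial, so Plancherel's theorem gives
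\[
|\langle\bar U,\Delta^\ell\varphi\rangle|
=|\langle U,(\Delta^\ell-Q(\partial))\varphi\rangle|
\le\sqrt\delta\,\|U\|_{L^2(B)}\|\Delta^\ell\varphi\|_{L^2(B)} .
\]
Thus the projection of $\bar U$ onto the closure of the space of these $\Delta^\ell\varphi$ has norm at most $\sqrt\delta\,\|U\|_{L^2(B)}$. The remainder $F$ is radial, so it is orthogonal to $\Delta^\ell\varphi$ for all test functions $\varphi$. Therefore $\Delta^\ell F=0$, and $F$ is smooth in the interior of $B$. Radial harmonic functions on a ball are constant, and induction on $\ell$ shows that $F$ is a polynomial of degree less than $\ell$ in $\|z\|^2$. \qed

\section{Results}

\subsection{The case of many small subsystems}

Let $n=m+2\ge3$ and $x=(y_1,\ldots,y_m,z)$ with $y_i\in\R$ and $z\in\R^2$. With $y_0:=0$, consider
\begin{equation}\label{eq:A}
\begin{aligned}
\dot y_i&=(y_{i-1}-y_i^2)\,y_i,\qquad i=1,\ldots,m,\\
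\dot z&=Jz+(y_m-\|z\|^2)\,z,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{aligned}
\end{equation}
Each state serves as the bifurcation parameter of the next. There are $s=m+1$ subsystems, with states $z_i=y_i$ for $i\le m$ and $z_s=z$.

\begin{theorem}\label{thm:A}
For every $n\ge3$, system \eqref{eq:A} has the following properties.
\begin{enumerate}[(a)]
\item It satisfies the small-gain condition with $d_{\max}=2$ and $V_i=\|z_i\|^2$.
\item If $W\in\RR^1_N$ is a Lyapunov function on some neighborhood of the origin, then
\[ N>2^{n-3}. \]
\item It has a global Lyapunov function in $\RR^1_N$ with $N=2^{n-1}+n-2$.
\item Let $\sigma$ be a $C^1$ function with $\sigma(t)=0$ for $t\le0$, $\sigma'(t)>0$ for $t>0$ and $\sigma(t)=t^4$ for $t\ge1$. On every compact neighborhood $K$ of the origin, some network with activation function $\sigma$, two hidden layers and at most $6n$ neurons is a Lyapunov function.
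\end{enumerate}
\end{theorem}

In (d) one may take $\sigma(t)=\max\{t,0\}^4$ or a $C^\infty$ function.

\medskip\noindent{\bf Proof:} Write $v_i=\|z_i\|^2$ and $v_0=0$. Along solutions,
\begin{equation}\label{eq:vdot}
\dot v_i=2v_i(y_{i-1}-v_i)\le-v_i^2+v_{i-1},
\end{equation}
which is \eqref{eq:iss}.

\medskip\noindent\emph{Parts (a) and (c).} Take $\lambda_i(v)=\eta_i(v^2)$, where the $\eta_i\ge0$ are continuous and nondecreasing with $\eta_{i+1}(t)\le t\,\eta_i(t^2)$. The functions $H_i(t)=\int_0^t\eta_i$ are convex and satisfy $H_{i+1}(t)\le H_i(t^2)/2$. Hence
\[
\Sigma(v)=\sum_{i=1}^s\eta_i(v_i^2)(v_{i-1}-v_i^2)
\le\sum_{i=1}^s\big(H_i(v_{i-1})-H_i(v_i^2)\big)
\le-\frac12\sum_{i=1}^sH_i(v_i^2).
\]
The choice $\eta_i(t)=\min\{t,1\}^{2^i-1}$ proves (a). If all gains are required to lie in $\KK_\infty$, the vanishing $\gamma_{ij}$ can be replaced by $v\mapsto H_j(v^2)/(4s)$.

The choice $\eta_i(t)=t^{2^{i-1}-1}$ shows, by \eqref{eq:dV}, that $\sum_iv_i^{2^i-1}/(2^i-1)$ is a global Lyapunov function. Its first $m$ terms are ridge functions. The last is a multiple of $\|z\|^{2M-2}$ with $M=2^{n-1}$. This in turn is a multiple of $\sum_{j=1}^{M}(w_j\cdot z)^{2M-2}$, where $w_j$ is the unit vector with angle $j\pi/M$. This proves (c).

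\medskip\noindent\emph{Part (d).} Choose $C\ge16$ with $\|x\|^2\le C$ on $K$, and put
\[
T_i=\sum_{j<i}v_j,\qquad u_i=v_i^2-CT_i,\qquad W=\sum_{i=1}^s\sigma(u_i).
\]
Where $u_i>0$ we have $|y_{i-1}|\le\sqrt{T_i}\le v_i/4$ and $T_i\le v_i$. The equality in \eqref{eq:vdot} then yields
\[
\dot u_i\le4v_i^2\big(\sqrt{T_i}-v_i\big)+2CT_i\big(\sqrt{T_i}+T_i\big)
\le-3v_i^3+\tfrac52v_i^3<0 .
\]
For $x\ne0$, the first index $i$ with $z_i\ne0$ has $u_i>0$. So $W$ is a Lyapunov function on $K$.

It remains to compute the $u_i$ by one hidden layer. For a linear form $L$ and five distinct large biases $b$, the neurons $\sigma(L(x)+b)=(L(x)+b)^4$ span all polynomials of degree at most $4$ in $L(x)$ on $K$. We use the $m$ forms $y_i$, together with three forms in $z$ whose fourth powers add up to a multiple of $\|z\|^4$. For the latter three, a shorter list of neurons is enough once the $y_i$ are treated economically. Indeed, the four neurons with biases $b,2b$ and arguments $\pm L(x)$ span $L(x)^2$ and $L(x)^4$ modulo constants, so $4m$ neurons cover the $y_i$. For $z$, take the three unit forms $L_j$ with angles $2\pi j/3$. The sum $\sum_j\big((b+L_j)^4+(b-L_j)^4\big)$ equals $\frac94\|z\|^4+18b^2\|z\|^2+6b^4$. Moreover, $\sum_j(b'+L_j)^4=\frac98\|z\|^4+4b'\sum_jL_j^3+9b'^2\|z\|^2+3b'^4$, and $\sum_jL_j^3$ is already spanned by the first six neurons. With $b'=2b$, nine neurons thus span $\|z\|^4$ modulo constants. Together with the $s$ neurons of the second layer, this makes $5m+10=5n\le6n$ neurons.

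\medskip\noindent\emph{Part (b).} We use only that, near the origin, $W$ is positive definite, does not increase along solutions, and satisfies $W(x)\le L\|x\|$ for some constant $L$. All constants below may depend on $W$ and $n$, but not on $\eps$, $t$ or $r$. We write $B_r$ for the open disc of radius $r$ about $0\in\R^2$, and $R_t=e^{tJ}$.

For small $\eps>0$, let $y(t)$ solve the first $m$ equations with $y_i(0)=\eps$ for all $i$, and define
\[
\rho=\tfrac12\,\eps^{2^{-m}},\qquad I(t,r)=\int_{B_r}W(y(t),z)\,dz .
\]
We show that $I$ becomes very small at radius $\rho$, and then carry this smallness outward to a fixed radius.

\medskip\noindent\emph{Step 1: With $t_\eps=\eps^{-2}$ we have}
\begin{equation}\label{eq:start}
0<y_i(t)\le4\rho^2\quad(t\ge0,\ 1\le i\le m),\qquad I(t_\eps,\rho)\le C_1\rho^{2^m+2}.
\end{equation}
Take $\|z(0)\|=\eps$ and put $a_i=\|z_i\|$, $a_0=0$ and $\mu_i=\frac12\eps^{2^{1-i}}$. Then $\mu_s=\rho$ and $\mu_i^2=\mu_{i-1}/2$. Since $\dot a_i=(a_{i-1}-a_i^2)a_i$, induction gives $0<a_i\le2\mu_i$ for all $t\ge0$. This proves the first claim.

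The functions $\beta_i=a_i^{-2}$ satisfy $\dot\beta_i=2-2a_{i-1}\beta_i$. Hence $\beta_i\le3\eps^{-2}$ on $[0,t_\eps]$, and in particular $a_1\ge\mu_1$ there. Suppose that $a_{i-1}\ge\mu_{i-1}$ on $[(i-2)\eps^{-3/2},t_\eps]$. As $\mu_{i-1}\ge\eps/2$, for small $\eps$ we obtain
\[
\beta_i\le\mu_{i-1}^{-1}+3\eps^{-2}\exp(-\eps^{-1/2})\le2\mu_{i-1}^{-1}=\mu_i^{-2}
\qquad\text{on }[(i-1)\eps^{-3/2},t_\eps].
\]
By induction, $\|z(t_\eps)\|\ge\rho$. The flow of the $z$-equation maps centered discs onto centered discs. So every point $(y(t_\eps),z)$ with $z\in B_\rho$ is reached from a point of norm at most $\sqrt n\,\eps$, along a solution that stays near the origin. At all these points $W\le L\sqrt n\,\eps=L\sqrt n\,(2\rho)^{2^m}$, and the second claim follows.

\medskip
For the next two steps, let $r\ge\rho$ and $0\le t\le t'$. Let $\Psi$ be the transition map from time $t$ to time $t'$ of
\[
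\dot\zeta=r^2\big(r^{-2}y_m-\|\zeta\|^2\big)\zeta .
\]
It commutes with rotations, and $z(t)=r\zeta$ implies $z(t')=rR_{t'-t}\Psi(\zeta)$. For $\zeta$ in a bounded set and small $r$ we therefore have
\begin{equation}\label{eq:mon}
W\big(y(t'),\,rR_{t'-t}\Psi(\zeta)\big)\le W\big(y(t),\,r\zeta\big).
\end{equation}
By \eqref{eq:start}, $0\le r^{-2}y_m\le4$. Thus $\Psi$ and $\Psi^{-1}$ tend to the identity in $C^1$ on bounded sets as $r^2(t'-t)\to0$, uniformly in $\eps$ and $t$. We also fix unit vectors $e_1,\ldots,e_N\in\R^2$ with $e_i$ orthogonal to the $z$-component of $w_i$. Then \eqref{eq:diff} holds for $W(y,\cdot)$, for every $y$, whenever each $h_i$ is a multiple of $e_i$.

\medskip\noindent\emph{Step 2: There are $\tau,\theta,r_1,C_2>0$ such that}
\begin{equation}\label{eq:crude}
I(t+\tau,(1+\theta)r)\le C_2\,I(t,r)\qquad\text{for all }t\ge0,\ \rho\le r\le r_1 .
\end{equation}
Let $G$ be the set of those $\zeta\in\R^2$ for which there are multiples $h_i$ of $e_i$ with $\zeta+h_S\in B_1$ for all $S\ne\emptyset$. The same $h_i$ work on a neighborhood $O$ of $\zeta$, so $G$ is open. Since $W\ge0$, integrating \eqref{eq:diff} gives $\int_{rO}W(y(t),z)\,dz\le2^NI(t,r)$ for small $r$. For every compact $G'\subset G$ there is consequently a constant $C'$ with
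\begin{equation}\label{eq:local}
\int_{rG'}W(y(t),z)\,dz\le C'I(t,r)\qquad\text{for all }t\ge0\text{ and all small }r>0 .
\end{equation}

Clearly $B_1\subset G$. Let $E$ be the finite set of unit vectors orthogonal to some $e_i$. Every unit vector $\zeta\notin E$ lies in $G$, as one sees by taking $h_i=-c\operatorname{sign}(\zeta\cdot e_i)e_i$ with small $c>0$. The points of $E$ are reached by means of the rotation. Choose $\tau>0$ with $E\cap R_\tau E=\emptyset$, so that $G\cup R_\tau G$ contains the closed unit disc. There are then $\theta>0$ and a compact $G'\subset G$ such that the interiors of $G'$ and $R_\tau G'$ cover $\overline{B_{1+\theta}}$.

This covering survives small perturbations. Thus there is $\gamma\in(0,1)$ such that, for small $r$ and $t'=t+\tau$,
\[
B_{1+\theta}\subset\gamma G'\cup R_\tau\Psi(G'),\qquad B_\gamma\subset\Psi(B_1),\qquad
0<\det D\Psi\le2\ \text{ on }G'\cup B_1 .
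\]
By \eqref{eq:mon} and \eqref{eq:local},
\[
I(t+\tau,(1+\theta)r)\le C'I(t+\tau,\gamma r)+2C'I(t,r)\le4C'I(t,r).
\]

\medskip\noindent\emph{Step 3: There are $b>1$ and $T,r_0>0$ such that}
\begin{equation}\label{eq:sharp}
I(t+T,br)\le b^{2N+1}I(t,r)\qquad\text{for all }t\ge0,\ \rho\le r\le r_0 .
\end{equation}
By equivalence of norms, there is $C_N$ such that all polynomials $P$ on $\R^2$ of degree at most $2N-2$ satisfy
\begin{equation}\label{eq:poly}
\int_{B_b}|P|\le C_Nb^{2N}\int_{B_1}|P|\qquad\text{for all }b\ge1 .
\end{equation}
Fix $b>\max\{1,C_N\}$. Suppose that for every large integer $j$, inequality \eqref{eq:sharp} with $T=j$ and $r_0=1/j$ fails for some $\eps_j$, $t_j$ and $r_j$. With the solution $y$ belonging to $\eps_j$, put
\[
F_j(t,\zeta)=c_j\,W\big(y(t_j+t),\,r_jR_t\zeta\big),
\]
where $c_j>0$ is chosen such that
\begin{equation}\label{eq:norm}
\int_{B_b}F_j(j,\cdot)=b^{2N+1},\qquad\text{and hence}\qquad\int_{B_1}F_j(0,\cdot)\le1 .
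\end{equation}
For $0\le t\le t'\le j$, inequality \eqref{eq:mon} reads
\begin{equation}\label{eq:mon2}
F_j(t',\Psi(\zeta))\le F_j(t,\zeta).
\end{equation}
Since $jr_j^2\to0$, here $\Psi$ tends to the identity in $C^1$ on bounded sets, uniformly in $t$ and $t'$.

A fixed number of applications of \eqref{eq:crude} gives a time $t_*$ for which $\int_{B_{3b}}F_j(t_*,\cdot)$ is bounded in $j$. By \eqref{eq:mon2}, $\int_{B_{2b}}F_j(t,\cdot)$ is then bounded for $t_*\le t\le j$. Along a diagonal subsequence, the measures $F_j(t,\zeta)\,d\zeta$ converge vaguely on $B_{2b}$ to finite measures $\nu_t\ge0$, for all integers $t\ge t_*$. Passing to the limit in \eqref{eq:mon2} gives $\nu_{t+1}\le\nu_t$. Comparing the time $t$ with the times $0$ and $j$ and using \eqref{eq:norm}, we also get $\nu_t(B_a)\le1$ for $a<1$ and $\nu_t(\overline{B_a})\ge b^{2N+1}$ for $b<a<2b$. The decreasing sequence $\nu_t$ thus converges in total variation to a measure $\nu\ge0$ with
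\begin{equation}\label{eq:nu}
\nu(B_1)\le1,\qquad\nu(\overline{B_b})\ge b^{2N+1}.
\end{equation}

By \eqref{eq:diff}, the operator $\prod_{i=1}^N\partial_{R_{-t}e_i}$ annihilates $F_j(t,\cdot)$ in the sense of distributions, and so it annihilates $\nu_t$. Every tail of the integers is dense modulo $2\pi$. Hence $\prod_i\partial_{R_\phi e_i}\nu=0$ for every angle $\phi$. Identifying $\R^2$ with $\mathbb C$ and using the Wirtinger derivatives $\partial$, $\bar\partial$, this says
\[
\prod_{i=1}^N\big(\mathrm e^{\mathrm i\phi}e_i\,\partial+\mathrm e^{-\mathrm i\phi}\bar e_i\,\bar\partial\big)\,\nu=0\qquad\text{for all }\phi\in\R .
\]
The coefficients of $\mathrm e^{\pm\mathrm iN\phi}$ give $\partial^N\nu=\bar\partial^N\nu=0$. So all derivatives of $\nu$ of order $2N-1$ vanish, and $\nu$ has a polynomial density of degree at most $2N-2$. Since $b>C_N$, \eqref{eq:nu} contradicts \eqref{eq:poly}.

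\medskip\noindent\emph{Step 4: Conclusion.} Let $\eps$ be so small that $\rho\le r_0$, and choose $l$ with $r_0<b^l\rho\le br_0$. Applying \eqref{eq:sharp} $l$ times and using \eqref{eq:start}, we find
\[
I(t_\eps+lT,r_0)\le(br_0/\rho)^{2N+1}\,C_1\rho^{2^m+2}=C_3\,\rho^{2^m+1-2N}.
\]
As $\eps\to0$, we have $y(t)\to0$ uniformly in $t$. The left hand side therefore tends to $\int_{B_{r_0}}W(0,z)\,dz>0$. This forces $2N\ge2^m+1$, and so $N>2^{n-3}$. \qed

\subsection{The case of two large subsystems}

System \eqref{eq:A} is not exponentially stable, and the proof above takes place arbitrarily close to the origin. Our second example has neither feature. Let $x=(z_1,z_2)\in\R^d\times\R^d$ and $K=\{\|x\|\le2\}$. For a Lyapunov function $W$ on $K$ define the condition number
\[
\kappa(W)=\frac{\max_{K}\|DW\|}{\min_{1\le\|x\|\le2}\big(-DW(x)f(x)\big)} .
\]

Fix $C^\infty$ functions $\psi$ and $\chi$ as follows. The function $\psi$ has support in $(-\frac12,\frac12)$, and $\psi(t)=1+t$ for $|t|\le\frac14$. The function $\chi$ has values in $[0,1]$ and support in $[-\frac14,\frac14]$, and $\chi(t)=1$ for $|t|\le\frac18$. With $\Lambda=1+3\max|\psi\psi'|$ and an integer $\omega$, put
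\[
p(r)=\omega^{-3}\sum_{j=\omega}^{2\omega}(-1)^j\psi(\omega r-j),\qquad
q(r)=\Lambda\omega^{-5}\Big(1-\sum_{j=\omega}^{2\omega}\chi(\omega r-j)\Big).
\]
We couple two linear systems by means of these functions:
\begin{equation}\label{eq:B}
\begin{aligned}
\dot z_1&=-z_1+\big(1-p(\|z_2\|^2)-q(\|z_2\|^2)\big)z_2,\\
\dot z_2&=-z_2+\big(1+p(\|z_1\|^2)-q(\|z_1\|^2)\big)z_1 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:B}
There are absolute constants $c,C,\omega_0>0$ such that, for $d\ge2$ and $\omega\ge\max\{\omega_0,4d\}$, system \eqref{eq:B} has the following properties.
\begin{enumerate}[(a)]
\item It satisfies the small-gain condition with $V_i=\|z_i\|^2$, has Lipschitz constant at most $3$, and its solutions obey $\|x(t)\|\le4\exp(-c\omega^{-5}t)\|x(0)\|$.
\item If $1\le k<d$ and $W\in\RR^k_N$ is a Lyapunov function on $K$, then
\[
N\ge\frac{\omega^6}{2^{15}\kappa(W)^2}\Big(\frac{\omega}{4d^2}\Big)^{d-k}.
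\]
\item Fix $d$, $1\le k<d$ and $\theta>0$. As $\omega\to\infty$, there are Lyapunov functions $W\in\RR^k_N$ on $K$ with $\kappa(W)\le C\omega^5$ and $N=\OO(\omega^{d-k+\theta})$.
\item Let $\sigma$ be $C^\infty$ and not a polynomial. Some network $W$ with activation function $\sigma$, two hidden layers and $4d+2\omega^2+4$ neurons is a Lyapunov function on $K$ with $\kappa(W)\le C\omega^5$.
\end{enumerate}
\end{theorem}

For large $d$ and $\omega=4d^3$, the size and the condition number in (d) are polynomial in $d$, while (b) gives $N\kappa(W)^2\ge d^{\,d-k}$.

\medskip\noindent{\bf Proof:} \emph{Part (a).} All constants in this part are absolute. The Jacobian of \eqref{eq:B} differs by $\OO(\omega^{-2})$ from that of $(z_2-z_1,z_1-z_2)$, which has norm $2$. Young's inequality gives \eqref{eq:iss} with $\alpha_i=\mathrm{id}$ and
\[
\gamma_{12}(r)=r\big(1-p(r)-q(r)\big)^2,\qquad\gamma_{21}(r)=r\big(1+p(r)-q(r)\big)^2 .
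\]
Both gains have derivative $1+\OO(\omega^{-2})$, so they lie in $\KK_\infty$.

Let $h:[0,\infty)\to[0,3]$ be continuous, nondecreasing and positive on $(0,\infty)$, with $h(r)=r$ on $[\frac12,\frac52]$. Define
\[
a(r)=2rp(r),\qquad\lambda_1(r)=h(r)+\tfrac12ra'(r),\qquad\lambda_2(r)=h(r)-\tfrac12ra'(r).
\]
The function $a$ is supported in $\mathcal J=[\frac34,\frac94]$, and $a^{(j)}=\OO(\omega^{j-3})$ for $j=0,1,2$. With $h_i=h(v_i)$, we claim that
\begin{equation}\label{eq:Sigma}
\Sigma(v)\le-c'\omega^{-5}(v_1h_1+v_2h_2)
\end{equation}
for some $c'>0$. Put $u=v_2-v_1$ and distinguish three cases.

If $v_1,v_2\notin\mathcal J$, both gains act as multiplication by $\vartheta=(1-\Lambda\omega^{-5})^2$. Then
\[
\Sigma(v)=-\vartheta(h_2-h_1)u-(1-\vartheta)(v_1h_1+v_2h_2),
\]
and $(h_2-h_1)u\ge0$.

If some $v_i\in\mathcal J$ and $|u|\ge\frac14$, then $|h_2-h_1|\ge\frac14$ and $v_1+v_2\le19|u|$. Hence
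\[
\Sigma(v)=-(h_2-h_1)u+\OO(\omega^{-2})(v_1+v_2)\le-(v_1+v_2)/100 .
\]

In the remaining case $v_1,v_2\in[\frac12,\frac52]$. We evaluate $a$, $p$, $q$ and their derivatives at $r=v_1$, and write $\mathcal E$ for terms of size $\OO(\omega^{-1}u^2+\omega^{-3}|u|+\omega^{-6})$. With $X=\gamma_{12}(v_2)-v_1$ and $Y=\gamma_{21}(v_1)-v_2$, Taylor's formula gives
\begin{align*}
X+Y&=-a'u-4rq+\mathcal E,&\lambda_1(v_1)&=r+\OO(\omega^{-2}),\\
Y&=-u+a+\OO(\omega^{-5}),&\lambda_2(v_2)-\lambda_1(v_1)&=u-ra'+\OO(\omega^{-1}|u|).
\end{align*}
In $\Sigma=\lambda_1(v_1)(X+Y)+(\lambda_2(v_2)-\lambda_1(v_1))Y$ the terms $\pm ra'u$ cancel, and we are left with
\[
\Sigma(v)=-u^2-raa'-4r^2q+\mathcal E\le-4r^2(rpp'+q)+\OO(\omega^{-6}).
\]
If $|\omega r-j|\le\frac14$ for some $j\in\{\omega,\ldots,2\omega\}$, then $pp'\ge\frac34\omega^{-5}$ and $q\ge0$. Otherwise $q=\Lambda\omega^{-5}$, and $rpp'+q\ge\omega^{-5}$ by the choice of $\Lambda$. This completes the proof of \eqref{eq:Sigma}.

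The choice $h(r)=\min\{r,3\}$ now verifies Definition \ref{def:sg}. For the rest of the proof, fix instead a smooth $h$ with $h\ge\frac14$. Then $V$ from \eqref{eq:V} satisfies
\begin{equation}\label{eq:Vgood}
\tfrac14\|x\|^2\le V(x)\le3\|x\|^2,\qquad\|DV(x)\|\le6\|x\|,\qquad DV(x)f(x)\le-\tfrac{c'}4\omega^{-5}\|x\|^2,
\end{equation}
which gives the exponential estimate.

\medskip\noindent\emph{Part (b).} Scale $W$ so that the denominator of $\kappa=\kappa(W)$ equals $1$. Let $B=\{z\in\R^d:\|z\|^2\le2\}$ and $\ell=\lfloor\omega/(4d)\rfloor\ge\omega/(8d)$. Consider the $4\ell$ shells
\[
S_j=\big\{z:\big|\omega\|z\|^2-j\big|\le\tfrac18\big\}\subset B,\qquad 2\omega-4\ell\le j\le2\omega-1 .
\]
On $S_j$ we have $q=0$ and therefore $f(z,z)=-p(\|z\|^2)\,(z,-z)$, where $0<(-1)^jp\le\frac98\omega^{-3}$. So $(-1)^jDW(z,z)(z,-z)\ge\frac89\omega^3$ there. For small $t>0$, the function
\[
U(z)=t^{-1}\big(W((1+t)z,(1-t)z)-W(z,z)\big)
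\]
thus satisfies $(-1)^jU\ge\omega^3/2$ on $S_j$ and $|U|\le3\kappa$ on $B$. It belongs to $\RR^k_{2N}$. Let $P$ be the polynomial that Lemma \ref{lem:rad} provides for $U$.

Group the shells into $2\ell$ consecutive pairs. The intervals of values of $\|z\|^2$ spanned by these pairs are disjoint, so $P$ changes sign in fewer than $\ell$ of them. Each of the other pairs contains a shell on which $|\bar U-P(\|z\|^2)|\ge\omega^3/2$. For $z$ uniformly distributed in $B$, the variable $r=\|z\|^2$ has density $\frac d4(r/2)^{d/2-1}$, which is at least $d/8$ on $[2-2/d,2]$. Every shell therefore occupies at least the fraction $d/(32\omega)$ of $B$. Since $1+\ell/d\ge\omega/(4d^2)$, the lemma yields
\[
\frac{\omega^6}{1024}\le\ell\cdot\frac d{32\omega}\cdot\frac{\omega^6}4\le2N\Big(\frac{4d^2}{\omega}\Big)^{d-k}9\kappa^2,
\]
and (b) follows.

\medskip\noindent\emph{Parts (c) and (d).} For every fixed $j$, the $j$-th derivatives of the $\lambda_i$ are $\OO(\omega^j)$ on $[0,4]$. By Jackson's theorem, polynomials of degree $M\ge j$ approximate the $\lambda_i$ on this interval with error at most $C_j(\omega/M)^j$. For $M=\omega^2$, and also for $M=\lceil\omega^{1+\theta/d}\rceil$, a suitable $j$ makes this error $\OO(\omega^{-6})$. Using these polynomials as weights in \eqref{eq:V}, we obtain
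\[
\widetilde V(x)=\pi_1(\|z_1\|^2)+\pi_2(\|z_2\|^2),\qquad\deg\pi_i\le M+1 .
\]
Since $\|D(\widetilde V-V)(x)\|=\OO(\omega^{-6})\|x\|$ on $K$, this function satisfies \eqref{eq:Vgood} on $K$ with other absolute constants, once $\omega$ is large.

The polynomials of degree at most $M'$ in $d-k+1$ variables are sums of ridge polynomials in $\binom{M'+d-k}{d-k}$ fixed directions, see \citet{Pin99}. Apply this to $\pi_i(\|z_i\|^2)$ with $M'=2M+2$, treating $k-1$ coordinates of $z_i$ as parameters. It follows that $\widetilde V\in\RR^k_N$ with $N=2\binom{M'+d-k}{d-k}$. The second choice of $M$ proves (c).

For (d) take $M=\omega^2$. We use the standard construction by difference quotients, for which we again refer to \citet{Pin99}. There is a point $b$ at which no derivative of $\sigma$ vanishes. The $l$-th difference quotient of $w\mapsto\sigma(wt+b)$ at $0$ with step $\tau$ tends to $\sigma^{(l)}(b)t^l$ as $\tau\to0$, in $C^2$ on bounded intervals. Hence each $\pi_i$ is a $C^2$ limit of linear combinations of $M+2$ neurons. Likewise, $t^2$ is the $C^2$ limit of the even functions
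\[
\big(\sigma(b+\tau t)+\sigma(b-\tau t)-2\sigma(b)\big)\big/\big(\tau^2\sigma''(b)\big).
\]
Composing these approximations gives even networks $W$ of the stated size that converge to $\widetilde V$ in $C^2(K)$. They satisfy $DW(0)=0$, and $W(0)=0$ after adjusting the output bias. So $\|D(W-\widetilde V)(x)\|\le o(1)\|x\|$ and $|W(x)-\widetilde V(x)|\le o(1)\|x\|^2$ on $K$. For small $\tau$, the estimates for $\widetilde V$ thus carry over to $W$ up to a factor $2$. \qed

\section{Discussion}

We comment on the scope of the two theorems and on what they leave open.

\begin{enumerate}[(i)]
\item Theorem \ref{thm:A} does not contradict the approximation results of \citet{Gru20}. It shows that they cannot be upgraded to exact Lyapunov functions of polynomial size under the small-gain condition alone. It makes no claim about networks that satisfy the Lyapunov inequality only outside a fixed ball. The proof of Theorem \ref{thm:B}(b), in contrast, uses the inequality only for $1\le\|x\|\le2$, at the price of the factor $\kappa(W)^{-2}$.

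\item The value $d_{\max}=2$ in Theorem \ref{thm:A} is the smallest possible. For $d_{\max}=1$, the function $V$ in \eqref{eq:V} is a sum of $n$ ridge functions. A single planar subsystem thus raises the worst case from $n$ to at least $2^{n-3}$.

\item The proof of Theorem \ref{thm:A}(b) uses neither differentiability nor strict decrease. It covers all Lipschitz networks that are positive definite and nonincreasing along solutions. If $W$ is $C^2$, then $W(x)=\OO(\|x\|^2)$ and $2^m$ becomes $2^{m+1}$ in \eqref{eq:start}. This gives $N>2^{n-2}$, which is asymptotically within a factor $2$ of part (c).

\item The same proof applies to sums $\sum_{i=1}^Ng_i(y,w_i\cdot z)$, whose terms depend on $y$ in an arbitrary continuous way. A polynomial of degree $M$ is such a sum with $N=M+1$. So adding a quadratic form to the network lowers the bound by at most three neurons, and every polynomial Lyapunov function of \eqref{eq:A} has degree at least $2^{n-3}$.

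\item The architecture for unknown subsystems in \citet{Gru20} requires only an upper bound for their dimension. Since its lower layer has more neurons than there are states, one might hope that too small a guess can be compensated. Theorem \ref{thm:B} with $\omega=4d^3$ rules this out. Polynomially many sublayers with $k$ inputs, of any size and depth, achieve a polynomial condition number only if $k\ge d-\OO(1)$. For fixed $d$ and $\kappa(W)\le C\omega^5$, parts (b) and (c) place the exponent of $\omega$ in the least number of sublayers between $d-k-4$ and $d-k$.

\item The activation function in Theorem \ref{thm:A}(d) vanishes on a half-line, and the construction relies on this. We do not know whether \eqref{eq:A} has Lyapunov functions of polynomial size and bounded depth for activation functions such as $\tanh$ or softplus.
\end{enumerate}

\section{Conclusion}

A small-gain interconnection of subsystems with quadratic Lyapunov functions can force every Lyapunov function with one nonlinear layer to have exponentially many neurons. This happens already for a cubic cascade of subsystems of dimension one and two. For well-conditioned Lyapunov functions, it also happens for exponentially stable loops of two large subsystems. In both cases a second nonlinear layer brings the size down to a polynomial. For networks that are meant to certify stability, this is a reason to make the lower layer nonlinear.

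\end{document}
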